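# Learning Halfspaces and Neural Networks with Optimal Accuracy Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proper agnostic learning of norm-bounded halfspaces and neural networks under non-convex losses. For networks with $m$ layers, Zhang, Lee, Wainwright and Jordan (2015) reach excess risk $\epsilon$ in time exponential in $\epsilon^{-2m}\log(1/\epsilon)$. We reduce this quantity to $\epsilon^{-2/s}$ at every fixed depth, where $s\in[1,2]$ is the order of smoothness of the loss and the activation. This gives $\epsilon^{-2}$ under the original assumptions, and $1/\epsilon$ for tanh networks with the sigmoid loss. For Euclidean halfspaces the improvement continues up to $s=3$, where we obtain $\epsilon^{-2/3}\log(1/\epsilon)$. All of these exponents are optimal unless 3-SAT with $N$ clauses can be solved in randomized time $2^{N^{1-\Omega(1)}}$. Under the same assumption, one hidden layer stops the improvement at $s=2$: the exponent one is optimal for tanh networks with sigmoid losses at every depth $m\ge2$.

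## 1 Introduction

Given examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ with positive weights $\alpha_i$ summing to one, consider the empirical risk

$$\ell(f):=\sum_{i=1}^n\alpha_i\,h(-y_if(x_i)).$$

A loss $h$ that approximates the zero-one loss is not convex, so minimizing $\ell$ is difficult even over linear functions. Hidden layers are a second source of non-convexity. We are interested in *proper* algorithms, whose output lies in the class with which it competes, and we make no distributional assumption.

Zhang, Lee, Wainwright and Jordan (2015), henceforth ZLWJ, showed that norm constraints make the problem tractable at each fixed accuracy. Suppose that the inputs lie in the unit $\ell_q$-ball, the loss is $L$-Lipschitz, and the incoming weights of each neuron have norm at most $B$. Rescaled to excess risk $\epsilon$, their Theorem 3 trains an $m$-layer network in time

$$\mathrm{poly}(n,d)\cdot\exp\big(O(qA^{2m}\log A)\big),\qquad A:=(2m+9)LB^m/\epsilon. \tag{1}$$

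Their algorithm repeats a random initialization until one draw is already $\epsilon$-accurate. It permits further optimization steps, but the guarantee does not use them. We show that suitable convex optimization steps allow a much coarser initialization, and we determine how much can be gained.

### 1.1 Our contributions

Our main result, Theorem 2, replaces (1) by

$$\mathrm{poly}(n,d)\cdot\exp\big(O(q\,m^9L^2B^{2m}\epsilon^{-2/s})\big),\qquad 1\le s\le2.$$

The case $s=1$ is the setting of ZLWJ. The case $s=2$ covers sigmoidal networks with the sigmoid loss. There the algorithm searches only at resolution about $\sqrt\epsilon$, and convex programs supply the remaining accuracy. For Euclidean halfspaces, Theorem 1 searches at resolution as coarse as $\epsilon^{1/3}$.

The table lists the power of $1/\epsilon$ in the logarithm of the running time, ignoring logarithmic factors.

| Setting | ZLWJ | This paper | Conditional lower bound |
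|---|---|---|---|
| $m$ layers, Lipschitz loss and activation | $2m$ | $2$ | $2$ |
| $m$ layers, smoothness $1<s\le2$ | $2m$ | $2/s$ | $2/s$ |
| $m\ge2$ layers, tanh activation, sigmoid loss | $2m$ | $1$ | $1$ |
| Euclidean halfspaces, smoothness $2<s\le3$ | $2$ | $2/s$ | $2/s$ |

The lower bound in the third row is Theorem 3. It takes $B$ polylogarithmic in $1/\epsilon$ and treats the slope of the sigmoid as an input. The other lower bounds are Proposition 1. They hold with $B=L=1$, against algorithms that handle every loss of the given smoothness. We also improve both the margin and the running time of the BoostNet algorithm of ZLWJ (Corollary 1).

### 1.2 Related Work

#### 1.2.1 Learning halfspaces

The proper margin learners of Ben-David and Simon (2001) and Diakonikolas, Kane and Manurangsi (2019) take time exponential in the inverse squared margin. The latter authors prove a nearly matching lower bound, and Proposition 1 is a rescaled reduction of the same kind.

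Our halfspace algorithm borrows two ideas from these works: searching in the span of a few examples, and guessing coordinates along leading eigenvectors. It also uses an energy-increment argument in the style of Frieze and Kannan (1999), and the rounding of Nemirovski, Roos and Terlaky (1999). The new step is to remove the linear term of the Taylor expansion, so that a semidefinite program can optimize the coordinates that were not guessed.

#### 1.2.2 Learning neural networks

The closest later work that we know is by Goel, Klivans, Manurangsi and Reichman (2021). For one hidden layer of $k$ ReLUs and the squared loss, they obtain time $2^{O(k^5/\epsilon^2)}\mathrm{poly}(n,d)$, with a conditional lower bound for a single ReLU. For realizable data they observe that a $\sqrt\epsilon$-net suffices, which gives an exponent of order $1/\epsilon$ up to logarithms. That argument relies on zero residuals at the optimum. Ours applies to agnostic data, non-convex losses, unbounded width and any depth.

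Kernel methods (Shalev-Shwartz, Shamir and Sridharan, 2011; Zhang, Lee and Jordan, 2015; Goel, Kanade, Klivans and Thaler, 2017) can be faster. They solve a different problem, since they minimize a convex objective over a larger class and return an improper predictor.

Our initialization combines the Gaussian shift from the dual Sudakov inequality (Ledoux and Talagrand, 1991) with the basic inequality for constrained least squares (see Chatterjee, 2014). Pathak and Zhivotovskiy (2026) use these ingredients to study Sudakov minoration. Noisy projections at several scales appear in work on privacy by Błasiok, Bun, Nikolov and Steinke (2019).

## 2 Preliminaries

Let $p\in(1,2]$ and $1/p+1/q=1$, and assume $\|x_i\|_q\le1$. Fix $B\ge1$ and a 1-Lipschitz activation $\sigma:\mathbb R\to[-1,1]$. The classes of ZLWJ are

$$\mathcal N_1:=\{x\mapsto\langle w,x\rangle:\|w\|_p\le B\},\qquad 
\mathcal N_{j+1}:=\Big\{\sum_lw_l\,\sigma\circ f_l:\ f_l\in\mathcal N_j,\ \|w\|_1\le B\Big\}.$$

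The sums may have any finite length.

**Smoothness.** Let $1\le s\le3$ and $j=\lceil s\rceil-1$. We call $\phi:\mathbb R\to\mathbb R$ *$s$-smooth* if $|\phi^{(i)}|\le1$ for $1\le i\le j$ and

$$|\phi^{(j)}(a)-\phi^{(j)}(b)|\le|a-b|^{s-j}\quad\text{for all }a,b.$$

We write the loss as $h(t)=\phi(Lt)$, with $L\ge1$ and $\phi$ being $s$-smooth. For $s=1$ this describes all $L$-Lipschitz losses. The sigmoid $1/(1+e^{-t})$ is $s$-smooth for all $s\le3$, and $\tanh$ is $s$-smooth for all $s\le2$. Throughout, $\epsilon,\delta\in(0,1/2]$.

**Computation.** We use real arithmetic, with access to $\sigma$, $\phi$ and their derivatives. Like ZLWJ, we treat explicit convex programs as solved exactly in polynomial time.

**Value vectors.** Equip $\mathbb R^n$ with the inner product $\langle u,v\rangle_\alpha=\sum_i\alpha_iu_iv_i$ and its norm $\|\cdot\|_\alpha$. Scalar functions act coordinatewise, and $\odot$ denotes the coordinatewise product. Define

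$$K_j:=\{(f(x_1),\dots,f(x_n)):f\in\mathcal N_j\}.$$

This is a compact, convex, symmetric subset of $[-B,B]^n$. We also regard $\ell$ as a function on $K_m$. Let $\xi$ be the standard Gaussian vector of this inner product space, and put $\mathsf w(K):=\mathbb E\sup_{z\in K}\langle\xi,z\rangle_\alpha$. The following bound comes from a standard layer-by-layer argument.

**Lemma 1.** *For every $j\ge1$, we have $\mathsf w(K_j)\le(\sqrt q+j-1)B^j$.*

**Random initialization.** Let $K$ be compact and convex with $0\in K$, and let $\Pi_K$ be the projection onto $K$. Suppose that $W$ bounds both $\mathsf w(K)$ and $\sup_{z\in K}\|z\|_\alpha$. The procedure $\mathrm{Init}(K,W,J)$ starts at $z_0=0$, computes

$$z_j:=\Pi_K\big(z_{j-1}+\tfrac12 4^{-j}W\xi_j\big),\qquad j=1,\dots,J,$$

with independent copies $\xi_j$ of $\xi$, and returns $z_J$.

**Lemma 2.** *Let $\pi_J:=\exp(-23\cdot4^J)$. For each $z^*\in K$, we have $\|z_J-z^*\|_\alpha\le2^{-J}W$ with probability at least $\pi_J$. With probability at least $1-\delta$, the outputs of $\lceil\pi_J^{-1}\log(1/(\pi_J\delta))\rceil$ independent runs form a $3\cdot2^{-J}W$-net of $K$.*

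Both lemmas are proved in Appendix A.

**Hardness assumption.** We use a randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990).

> **(SH)** There is no $\eta>0$ for which 3-SAT with $N$ clauses has a bounded-error algorithm running in time $2^{O(N^{1-\eta})}$.

The algorithms announced in 2026 as refutations of the Exponential Time Hypothesis have time bounds of the form $2^{N^{1-o(1)}}$, which is consistent with (SH). See arXiv:2612.19657 for a discussion.

Write $\mathrm{ind}(G)$ for the independence number of a graph $G$. The next fact follows from the quasilinear PCP theorem (Dinur, 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Fact 1.** *There are constants $\Delta\in\mathbb N$ and $\kappa>0$ with the following property. A 3-CNF formula with $N_0$ clauses can be mapped in polynomial time to a graph $G$ with $N\le N_0\,\mathrm{polylog}\,N_0$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable, then $\mathrm{ind}(G)=N/3$. Otherwise, $\mathrm{ind}(G)\le(1-\kappa)N/3$.*

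## 3 Learning Halfspaces

In this section $p=q=2$, and we identify a linear function with its weight vector. The algorithm treats $2<s\le3$. Smaller values of $s$ are covered by Theorem 2 with $m=1$.

### 3.1 Initialization followed by a semidefinite program

Set

$$R:=LB,\qquad\tau:=(\epsilon/64)^{1/s},\qquad k:=\lceil R^2/\tau^2\rceil,\qquad n_0:=\lceil(32R/\epsilon)^2\rceil.$$

Let $\mathcal G$ be the set of multiples of $\tau^3/\sqrt{3k}$ in $[-R,R]$. All bases below are chosen by a fixed rule.

**Algorithm 1.** Repeat the following round, and output the candidate of smallest risk.

1. Sample $n_0$ examples $(x_i',y_i')$ independently according to $\alpha$. Put $a_i=-y_i'x_i'$ and $F(w)=n_0^{-1}\sum_i\phi(\langle w,a_i\rangle)$.
2. Let $S_0$ be spanned by the leading $\min\{k,d\}$ orthonormal eigenvectors of $\Sigma=n_0^{-1}\sum_ia_ia_i^\top$. Draw $c_0\in S_0$ with independent uniform coordinates from $\mathcal G$.
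3. Draw $t\in[k]$ uniformly. For $j=1,\dots,t$, draw $i_j\in[n_0]$ uniformly and put
$$S_j=S_{j-1}+\mathrm{span}\{a_{i_j},\nabla F(c_{j-1})\}.$$
Extend the orthonormal basis to $S_j$. Obtain $c_j$ from $c_{j-1}$ by drawing the new coordinates uniformly from $\mathcal G$.
4. Put $c=c_t$. If $\|c\|_2>R$, the candidate is $0$. Otherwise, minimize $\mathrm{tr}(\nabla^2F(c)X)$ subject to
$$X\succeq0,\qquad\mathrm{range}(X)\perp S_t,\qquad\mathrm{tr}X\le R^2-\|c\|_2^2,\qquad a_i^\top Xa_i\le4\tau^2\ \ (i\in[n_0]).$$
5. Take the spectral decomposition $X=\sum_l\lambda_lu_lu_l^\top$. Put $v=\sum_l\pm\sqrt{\lambda_l}\,u_l$, with independent uniform signs. The candidate is $(c+v)/L$.

**Theorem 1.** *Let $\phi$ be $s$-smooth with $2<s\le3$. Algorithm 1, run for time*

$$\mathrm{poly}(n,d)\cdot\exp\big(O(L^2B^2\epsilon^{-2/s}\log(LB/\epsilon))\big)\cdot\log(1/\delta),$$

*outputs $\widehat w$ with $\|\widehat w\|_2\le B$. With probability at least $1-\delta$, it satisfies $\ell(\widehat w)\le\min_{\|w\|_2\le B}\ell(w)+\epsilon$.*

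The proof is in Appendix B. In a successful round, the unguessed part of the optimum has inner product $O(\tau)$ with every sampled point and $O(\tau^3)$ with the gradient. Up to an error $O(\tau^s)$, the remaining objective is therefore a homogeneous quadratic form. The rounding preserves this form in expectation.

### 3.2 Hardness result

The exponent $2/s$ cannot be lowered. We state this for all depths, since Section 4 also needs it.

**Proposition 1.** *Assume (SH), and fix $m\ge1$, $s\in[1,3]$ and $\theta<2/s$. Let $p=2$ and $B=L=1$. There is a $\min\{s,2\}$-smooth activation for which no algorithm running in time $\mathrm{poly}(n,d)\exp(O(\epsilon^{-\theta}))$ finds, for every $s$-smooth loss, an $\epsilon$-optimal member of $\mathcal N_m$ with probability at least $2/3$.*

The proof is in Appendix C.

## 4 Learning Neural Networks

We return to general $p$. For a finite set $D\subset K_j$, define

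$$\Lambda(D):=\Big\{\sum_{u\in D}w_u\sigma(u):\|w\|_1\le B\Big\}\subset K_{j+1}.$$

Convex optimization over $K_1$ or $\Lambda(D)$ is an explicit convex program in the weights. We store each computed vector with its weights, so it always comes with a network that realizes it.

### 4.1 Agnostic learning

Set

$$W:=\sqrt q+m,\qquad\rho:=\frac{(\epsilon/m)^{1/s}}{3mLB^m},\qquad J:=\Big\lceil\log_2\frac{3mW}\rho\Big\rceil,\qquad T:=\Big\lceil\frac1{\pi_J}\log\frac{2m}{\pi_J}\Big\rceil.$$

**Algorithm 2.** Repeat the following round $\lceil\log_2(1/\delta)\rceil$ times, and output the best network found.

1. *Initialization.* For $j=1,\dots,m$, let $D_j$ consist of $T$ outputs of $\mathrm{Init}(\widetilde K_j,WB^j,J)$. Here $\widetilde K_1=K_1$ and $\widetilde K_{j+1}=\Lambda(D_j)$. If $s=1$, return the best member of $D_m$.
2. *Backward pass.* Form the sets of test vectors
$$\mathcal R_m=\{\pm\,y\odot\phi'(-Ly\odot c):c\in D_m\},\qquad
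\mathcal R_j=\{r\odot\sigma'(c):r\in\mathcal R_{j+1},\ c\in D_j\}.$$
3. *Forward pass.* Put $\widehat K_1=K_1$. For $j=1,\dots,m$ and every $(r,c)\in\mathcal R_j\times D_j$, solve
$$\min\big\{\langle r,z\rangle_\alpha:\ z\in\widehat K_j,\ \|z-c\|_\alpha\le(2j-1)\rho B^j\big\}. \tag{2}$$
Let $E_j$ contain $0$ and one solution of each feasible program. Put $\widehat K_{j+1}=\Lambda(E_j)$.
4. Return the best member of $E_m$.

**Theorem 2.** *Let $\sigma$ and $\phi$ be $s$-smooth with $1\le s\le2$. Algorithm 2 outputs $\widehat f\in\mathcal N_m$ such that*

$$\ell(\widehat f)\le\min_{f\in\mathcal N_m}\ell(f)+\epsilon$$

*with probability at least $1-\delta$. Its running time is*

$$\mathrm{poly}(n,d)\cdot\exp\big(O(q\,m^9L^2B^{2m}\epsilon^{-2/s})\big)\cdot\log(1/\delta),$$

*where the implied constants are absolute.*

The proof is in Appendix D. It also covers $p=1$, with $q$ replaced by $2\log(2d)$ in $W$ and in the running time.

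Two mechanisms account for the improvement over (1). First, all neurons in a layer draw their inputs from one shared net. The size of this net is governed by Gaussian width, so the power of $1/\epsilon$ does not compound with depth.

Second, replacing a neuron by a nearby one causes a first-order error and a remainder of order $\rho^s$. The first-order error is a linear functional of the neuron's values, and the backward pass lists all functionals that can arise. For each of them, program (2) supplies a nearby neuron that is at least as good, up to the error inherited from lower layers. Only the remainders accumulate.

### 4.2 Learning with separable data

Call the data *$\gamma$-separable* if some $f^*\in\mathcal N_m$ satisfies $y_if^*(x_i)\ge\gamma$ for all $i$. For an odd activation and fixed $(m,B,q)$, BoostNet finds margin $\gamma/16$ in time exponential in $\gamma^{-2(m-1)}\log(1/\gamma)$.

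**Corollary 1.** *Suppose that the data are $\gamma$-separable and that $\sigma$ is $s$-smooth with $1\le s\le2$. With probability at least $1-\delta$, one can find a network in $\mathcal N_m$ with margin $\gamma-\epsilon$ within the time bound of Theorem 2 for $L=1$. If $m=p=2$ and $\sigma=\tanh$, the argument of the exponential can be replaced by $O(B^{8/3}\epsilon^{-2/3}\log(B/\epsilon))$.*

The proof is in Appendix E. For tanh networks of any fixed depth, margin $0.99\gamma$ therefore costs time exponential in $1/\gamma$.

### 4.3 Hardness result for sigmoidal networks

Theorem 1 raises the question whether smoothness beyond order two also helps for networks. It does not, even when the activation and the loss are analytic.

**Theorem 3.** *Assume (SH), and fix $m\ge2$, $\theta<1$ and $c>0$. Let $p=2$, $\sigma=\tanh$ and $h(t)=1/(1+e^{-at})$, where $a\in(0,1]$ and $B\ge1$ are inputs. No algorithm running in time*

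$$\mathrm{poly}(n,d)\cdot\exp\big(O(B^c\epsilon^{-\theta})\big)$$

*finds an $\epsilon$-optimal member of $\mathcal N_m$ with probability at least $2/3$. This holds even if $d=O(\log(1/\epsilon))$ and $B=d^{10}$.*

Theorem 2 solves the same problem in time $\mathrm{poly}(n,d)\exp(O(B^{2m}/\epsilon))$, so the exponent one is optimal.

The proof is in Appendix F. One group of examples forces each neuron of the last hidden layer to encode a word, so that the output weights define a distribution on words. A second group makes the risk approximate the Motzkin–Straus quadratic form of a graph on $N$ of these words. The minimum of that form is $1/\mathrm{ind}(G)$, which produces a gap of nearly $1/N$.

## 5 Conclusion

Under (SH), the optimal accuracy exponent at smoothness $s\in[1,2]$ is $2/s$ at every fixed depth. It stays at one for analytic networks with a hidden layer, whereas for Euclidean halfspaces it falls to $2/3$ at smoothness three.

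We have not optimized the dependence on $m$, $B$ and $q$. We also leave open the exact exponent for halfspaces with the sigmoid loss. Theorem 1 bounds it by $2/3$, but the matching lower bound uses other losses.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Write $\xi_i=g_i/\sqrt{\alpha_i}$, with independent standard normal $g_i$. The moment bound $(\mathbb E|g_1|^q)^{1/q}\le\sqrt q$ and Jensen's inequality give

$$\mathsf w(K_1)=B\,\mathbb E\Big\|\sum_i\sqrt{\alpha_i}\,g_ix_i\Big\|_q
\le B\sqrt q\,\Big(\sum_{l=1}^d\Big(\sum_i\alpha_ix_{il}^2\Big)^{q/2}\Big)^{1/q}\le B\sqrt q.$$

For $p=1$, the Gaussian maximal inequality gives $B\sqrt{2\log(2d)}$ instead.

Let $X_\pm=\sup_{z\in K_j}\langle\pm\xi,\sigma(z)\rangle_\alpha$. These variables have the same mean. It is at most $\mathsf w(K_j)$ by the Sudakov–Fernique inequality, because $\sigma$ is a contraction. Since $\|\sigma(z)\|_\alpha\le1$, both variables are 1-Lipschitz in $\xi$, and so have variance at most one. Hence

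$$\mathsf w(K_{j+1})=B\,\mathbb E\max\{X_+,X_-\}=B\big(\mathbb EX_++\tfrac12\mathbb E|X_+-X_-|\big)\le B(\mathsf w(K_j)+1).$$

The claim follows by induction, using $B\ge1$. ∎

### A.2 Proof of Lemma 2

Put $r_j=2^{-j}W$. The noise level in step $j$ is $t_j=r_j^2/(2W)$. Initially $\|z_0-z^*\|_\alpha\le r_0$. Condition on a value of $z_{j-1}$ with $\|z_{j-1}-z^*\|_\alpha\le2r_j$, and define

$$\mathcal E=\{u:\|\Pi_K(u)-z^*\|_\alpha\le r_j\}.$$

Let $P$ be the law of $z^*+t_j\xi$, and let $Q$ be the law of $z_{j-1}+t_j\xi$. For $\widehat z=\Pi_K(z^*+t_j\xi)$, the optimality condition of the projection gives

$$\|\widehat z-z^*\|_\alpha^2\le t_j\langle\xi,\widehat z-z^*\rangle_\alpha.$$

The right side has expectation at most $t_jW=r_j^2/2$. Markov's inequality gives $P(\mathcal E)\ge1/2$. By Cauchy–Schwarz,

$$\tfrac14\le Q(\mathcal E)\,\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=Q(\mathcal E)\exp\big(\|z_{j-1}-z^*\|_\alpha^2/t_j^2\big)\le Q(\mathcal E)\,e^{16\cdot4^j}.$$

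Thus $Q(\mathcal E)\ge e^{-17\cdot4^j}$. Multiplying over $j\le J$ proves the first claim.

Now take a maximal subset of $K$ whose pairwise distances exceed $2r_J$. The balls of radius $r_J$ around its points are disjoint, and each contains $z_J$ with probability at least $\pi_J$. There are therefore at most $1/\pi_J$ of them. By a union bound, the stated number of runs hits every ball with probability at least $1-\delta$. In that event the outputs form a $3r_J$-net. ∎

## B Proof of Theorem 1

Every candidate is feasible, because $v\perp c$ and $\|v\|_2^2=\mathrm{tr}X$.

Consider one round. Symmetrization and contraction (ZLWJ, Lemma 1) give

$$\mathbb E\sup_{\|w\|_2\le R}|F(w)-\ell(w/L)|\le4R/\sqrt{n_0}\le\epsilon/8.$$

With probability at least $1/2$, this supremum is at most $\epsilon/4$. Fix such a sample, and let $w^*$ minimize $F$ on the ball of radius $R$. It suffices to obtain $F(c+v)\le F(w^*)+\epsilon/2$.

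**A successful initialization.** Let $P_j$ be the orthogonal projection onto $S_j$. Consider the following choices, continued up to $j=k$:

- each drawn coordinate equals the corresponding coordinate of $w^*$, rounded toward zero to $\mathcal G$;
- the index $i_j$ maximizes $|\langle w^*-P_{j-1}w^*,a_i\rangle|$.

The vectors $(P_j-P_{j-1})w^*$ are mutually orthogonal. Some $t\in[k]$ therefore satisfies

$$\|(P_t-P_{t-1})w^*\|_2\le R/\sqrt k\le\tau. \tag{3}$$

Since $\dim S_k\le3k$, the algorithm draws this $t$ and makes these choices with probability at least

$$k^{-1}n_0^{-k}|\mathcal G|^{-3k}=\exp(-O(k\log(R/\epsilon))).$$

Assume that it does, and put $v^*=w^*-P_tw^*$. Rounding toward zero gives

$$\|c\|_2^2+\|v^*\|_2^2\le R^2,\qquad\|c+v^*-w^*\|_2\le\tau^3,\qquad\|c_t-c_{t-1}\|_2\le\tau. \tag{4}$$

Because $a_{i_t}\in S_t$, the choice of $i_t$ and (3) imply

$$\max_i|\langle w^*-P_{t-1}w^*,a_i\rangle|=|\langle(P_t-P_{t-1})w^*,a_{i_t}\rangle|\le\tau.$$

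A second use of (3) gives $|\langle v^*,a_i\rangle|\le2\tau$ for all $i$. Hence $v^*v^{*\top}$ is feasible in Step 4.

**The linear term.** Since $\mathrm{tr}\,\Sigma\le1$, every $u\perp S_0$ satisfies $u^\top\Sigma u\le\|u\|_2^2/k$. This applies to both $v^*$ and $c_t-c_{t-1}$. Also, $v^*\perp\nabla F(c_{t-1})$ by construction. Using $|\phi''|\le1$ and Cauchy–Schwarz, we obtain

$$\begin{aligned}
|\langle\nabla F(c),v^*\rangle|&=|\langle\nabla F(c_t)-\nabla F(c_{t-1}),v^*\rangle|\\
&\le\frac1{n_0}\sum_i|\langle c_t-c_{t-1},a_i\rangle|\,|\langle v^*,a_i\rangle|\le\frac{\tau R}k\le\tau^3.
\end{aligned}\tag{5}$$

**Rounding.** Write $H=\nabla^2F(c)$. Smoothness gives, for every $u$,

$$\big|F(c+u)-F(c)-\langle\nabla F(c),u\rangle-\tfrac12u^\top Hu\big|\le\frac1{2n_0}\sum_i|\langle u,a_i\rangle|^s. \tag{6}$$

The vector $v$ has mean zero and covariance $X$. Each $\langle v,a_i\rangle$ is a Rademacher sum, so

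$$\mathbb E\langle v,a_i\rangle^4\le3(a_i^\top Xa_i)^2\le48\tau^4.$$

It follows that $\mathbb E|\langle v,a_i\rangle|^s\le20\tau^s$. Apply (6) to $v$ and to $v^*$, and use the optimality of $X$ together with (5) and (4):

$$\begin{aligned}
\mathbb EF(c+v)&\le F(c)+\tfrac12v^{*\top}Hv^*+10\tau^s\\
&\le F(c+v^*)+\tau^3+14\tau^s\le F(w^*)+16\tau^s.
\end{aligned}$$

The variable $F(c+v)-F(w^*)$ is nonnegative. With probability at least $1/2$, it is therefore at most $32\tau^s=\epsilon/2$.

A round thus succeeds with probability $\exp(-O(k\log(R/\epsilon)))$, and it takes time polynomial in $(n,d,R/\epsilon)$. Independent repetition proves the theorem. ∎

## C Proof of Proposition 1

Let $\sigma$ be the odd function whose derivative is $1/2$ on $[0,1]$, decreases linearly to zero on $[1,2]$, and vanishes beyond $2$. It takes values in $[-1,1]$ and is smooth of every order in $[1,2]$. With $B=1$, the restriction of $\mathcal N_m$ to the unit ball consists exactly of the linear functions with $\|w\|_2\le2^{1-m}$.

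Fix a nondecreasing $C^3$ piecewise polynomial $\psi$ that is zero on $(-\infty,-1]$ and equals a constant $b>0$ on $[0,\infty)$. Scale it so that it is $s$-smooth. Given $G=(V,E)$ from Fact 1, put

$$\tau=2^{1-m}/(3\sqrt N),\qquad h(t)=\tau^s\psi(t/\tau).$$

Then $h$ is $s$-smooth. Use the equally weighted examples $(e_v,+1)$ for $v\in V$ and $((e_u+e_v)/2,-1)$ for $uv\in E$. Their number is $n=O(N)$.

For any $w$, let $I=\{v:w_v>0\}$. Each vertex outside $I$ and each edge inside $I$ contributes $b\tau^s/n$ to the risk. Deleting one endpoint of each such edge leaves an independent set. Hence

$$\ell(w)\ge b\tau^s(N-\mathrm{ind}(G))/n.$$

Equality holds for the feasible vector that equals $\tau$ on a maximum independent set and $-3\tau$ elsewhere.

The optimal risks in the two cases of Fact 1 thus differ by $\Omega(N^{-s/2})$. Take $\epsilon$ to be a third of this gap and evaluate the risk of the output. This decides satisfiability in time $\exp(O(N^{s\theta/2}))\,\mathrm{poly}(N)$, which contradicts (SH). ∎

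## D Proof of Theorem 2

**The nets.** Since $\widetilde K_j\subset K_j$, Lemma 1 shows that $WB^j$ is a valid parameter for $\mathrm{Init}$. Apply Lemma 2 at each layer, conditionally on the earlier layers. With probability at least $1/2$, every $D_j$ is a $(\rho B^j/m)$-net of $\widetilde K_j$. Assume this event.

If $D_j$ is a $\zeta$-net of $K_j$, then every point of $K_{j+1}$ lies within $B\zeta$ of $\Lambda(D_j)$. By induction, $D_j$ is a $(j\rho B^j/m)$-net of $K_j$. In particular,

$$D_j\text{ is a }\rho B^j\text{-net of }K_j\qquad(j\le m). \tag{7}$$

For $s=1$, the best member of $D_m$ has excess risk at most $L\rho B^m\le\epsilon$. Now suppose $s>1$.

**The forward pass.** Each $\mathcal R_j$ is symmetric and contained in $[-1,1]^n$. By the mean value theorem, every $s$-smooth $\psi$ satisfies

$$|\psi(u)-\psi(u^*)-\psi'(c)(u-u^*)|\le(|u-u^*|+|u^*-c|)^s. \tag{8}$$

When $u,u^*,c$ are vectors, the $\alpha$-average of the right side is at most $(\|u-u^*\|_\alpha+\|u^*-c\|_\alpha)^s$. This is where $s\le2$ is used.

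Put $b_j=(3m\rho B^j)^s$, and note that $Bb_j\le b_{j+1}$.

**Lemma 3.** *For all $j\le m$, $z^*\in K_j$ and $r\in\mathcal R_j$, the following hold.*

*(a) Some $\widetilde z\in\widehat K_j$ satisfies $\|\widetilde z-z^*\|_\alpha\le2(j-1)\rho B^j$ and $\langle r,\widetilde z-z^*\rangle_\alpha\le(j-1)b_j$.*

*(b) Some $z\in E_j$ satisfies $\|z-z^*\|_\alpha\le2j\rho B^j$ and $\langle r,z-z^*\rangle_\alpha\le(j-1)b_j$.*

*Proof.* For $j=1$, statement (a) holds with $\widetilde z=z^*$.

Assume (a) at layer $j$. By (7), choose $c\in D_j$ within $\rho B^j$ of $z^*$. Then $\widetilde z$ is feasible in program (2) for the pair $(r,c)$. The stored solution $z$ satisfies $\langle r,z\rangle_\alpha\le\langle r,\widetilde z\rangle_\alpha$ and lies within $2j\rho B^j$ of $z^*$. This proves (b) at layer $j$.

Assume (b) at layer $j<m$. Take $r\in\mathcal R_{j+1}$ and $z^*=\sum_lw_l\sigma(u_l^*)$, where $u_l^*\in K_j$ and $\|w\|_1\le B$. We may assume that every $w_l$ is nonzero. Choose $c_l\in D_j$ within $\rho B^j$ of $u_l^*$, and put

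$$r_l=\mathrm{sign}(w_l)\,r\odot\sigma'(c_l)\in\mathcal R_j.$$

Let $u_l\in E_j$ be given by (b) for the pair $(u_l^*,r_l)$. Set $\widetilde z=\sum_lw_l\sigma(u_l)\in\widehat K_{j+1}$. Then $\|\widetilde z-z^*\|_\alpha\le2j\rho B^{j+1}$. By (8) and $2j+1\le3m$,

$$\langle r,\widetilde z-z^*\rangle_\alpha\le\sum_l|w_l|\big(\langle r_l,u_l-u_l^*\rangle_\alpha+b_j\big)\le Bjb_j\le jb_{j+1}.$$

This proves (a) at layer $j+1$. ∎

**The risk.** Let $z^*$ minimize $\ell$ on $K_m$, and choose $c\in D_m$ within $\rho B^m$ of it. Apply Lemma 3(b) with $r=-y\odot\phi'(-Ly\odot c)$. Inequality (8) for $\phi$, together with $L\ge1$, gives

$$\ell(z)-\ell(z^*)\le L\langle r,z-z^*\rangle_\alpha+L^sb_m\le mL^sb_m=\epsilon.$$

Each round thus succeeds with probability at least $1/2$.

**Running time.** We have $|\mathcal R_j|\le2T^m$ and $|E_j|\le2T^{m+1}+1$. A round therefore solves $T^{O(m)}$ convex programs of size $\mathrm{poly}(n,d)\,T^{O(m)}$. Finally, $W^2=O(qm^2)$ gives

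$$m\log T=O(m^3W^2/\rho^2)=O(q\,m^9L^2B^{2m}\epsilon^{-2/s}).$$

This completes the proof. ∎

## E Proof of Corollary 1

Run multiplicative weights on the examples, with payoffs $y_if_t(x_i)\in[-B,B]$. For a suitable number of rounds $M=O(B^2\log(n+1)/\epsilon^2)$, its weights $\alpha_t$ satisfy (Freund and Schapire, 1999)

$$\min_i\frac1M\sum_ty_if_t(x_i)\ge\frac1M\sum_t\sum_i\alpha_{t,i}\,y_if_t(x_i)-\frac\epsilon2.$$

Compute $f_t$ by Theorem 2, with weights $\alpha_t$, loss $h(u)=u$, accuracy $\epsilon/2$ and failure probability $\delta/M$. Comparison with $f^*$ shows that each inner sum on the right is at least $\gamma-\epsilon/2$. The average of the $f_t$ lies in $\mathcal N_m$ by convexity, and it has the required margin.

For two-layer tanh networks, the linear objective is optimized by a single neuron $B\tanh\langle w,\cdot\rangle$. We may then use Theorem 1 instead, with the 3-smooth loss $\frac12\tanh$ and accuracy $\epsilon/(4B)$. ∎

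## F Proof of Theorem 3

Auxiliary symbols in this appendix are independent of those used earlier. Fix $\eta\in(0,1)$ with $\theta(1+5\eta)<1$. Let $G=(V,E)$ come from Fact 1, with $N$ large, and note that $\mathrm{ind}(G)\ge N/(\Delta+1)$. Implied constants may depend on $\eta,m,\Delta,\kappa$. Define

$$\lambda=N^{-\eta},\qquad H(t)=\tanh(\lambda t)/\lambda,\qquad\Gamma(t)=H(2t-1)+H(1).$$

Then $\Gamma(0)=0$, and $1/2\le H'\le1$ on $[-1,1]$.

### F.1 A hard problem over distributions

**Encoding the graph.** Put $J=\lceil10/\eta\rceil$. Solve the Vandermonde system

$$\sum_{i=1}^J\beta_i(i/J)^u=\mathbb 1[u=1],\qquad u=1,\dots,J,$$

and let $b=\sum_i|\beta_i|\ge1$. Put $C=2\Delta$, and fix an integer $Q\ge2$ with $b^C\le Q^\eta$. Let $D=C\lceil\log_QN\rceil$, so that $b^D=O(N^\eta)$. Split $[D]$ into equal blocks $I_1,\dots,I_C$. We call the elements of $[Q]^D$ *words*.

Properly color the edges of $G$ with $C$ colors. The edges of color $c$ partition $V$ into pairs and singletons. Give these parts distinct labels in $[Q]^{I_c}$, and assign to each vertex the concatenation of its $C$ labels. Two distinct vertices agree on block $I_c$ exactly when an edge of color $c$ joins them. Since $C\ge2$, their words are distinct. We therefore identify $V$ with a set of words.

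**Signed measures on boxes.** Let $\mu$ be the signed mixture, with coefficients $\beta_i$, of the laws of random subsets of $[Q]$ that include each element independently with probability $i/J$. Its total variation is at most $b$, and

$$\mu\{A:A\supset U\}=\mathbb 1[|U|=1]\qquad\text{whenever }1\le|U|\le J.$$

A *box* is a set $A=A_1\times\dots\times A_D\subset[Q]^D$, recorded together with its factors. For $I\subset[D]$, let $\mu_I$ be the product measure on boxes that uses $\mu$ in the coordinates of $I$ and fixes $A_l=[Q]$ elsewhere. Let $\mathcal P_I$ be the partition of the words by their restriction to $I$.

For a probability vector $z$ on words, expanding the power gives

$$\sum_A\mu_I(A)\,z(A)^j=\sum_{U\in\mathcal P_I}z(U)^j,\qquad1\le j\le J.$$

Indeed, a $j$-tuple of words has coefficient one on the left if its members all agree on $I$, and coefficient zero otherwise.

The degree-$J$ Taylor remainder of $\Gamma$ at zero is $O(\lambda^Jt^{J+1})$, and $\lambda^J\le N^{-10}$. Hence

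$$\sum_A\mu_I(A)\,\Gamma(z(A))=\sum_{U\in\mathcal P_I}\Gamma(z(U))+O(N^{-9}). \tag{9}$$

Writing $\delta_{\{v\}}$ for the unit mass on the singleton box $\{v\}$, define

$$\nu=\sum_{c=1}^C\mu_{I_c}-(C-1)\mu_{[D]}-\frac1N\sum_{v\in V}\delta_{\{v\}},\qquad M(z)=\sum_A\nu(A)\,\Gamma(z(A)).$$

Then $Z:=\max\{1,\|\nu\|_1\}=O(N^\eta)$. Put $a_1=\Gamma'(0)\sim2$ and $a_2=\Gamma''(0)/2\sim4\lambda^2$.

**Lemma 4.** *We have $\min_zM(z)=a_1(1-1/N)+(1+o(1))\,a_2/\mathrm{ind}(G)$.*

*Proof.* Write $\Gamma(t)=a_1t+a_2\varphi(t)$. On $[0,1]$,

$$\varphi''(t)=\frac{2H''(2t-1)}{H''(-1)}=2(1-2t)(1+O(\lambda^2)),\qquad\varphi(t)=t^2\big(1-\tfrac23t+O(\lambda^2)\big)\ge\frac{t^2}4.$$

For small $\lambda$, the function $\varphi''$ is decreasing on $[0,1]$, and $\varphi''(1-t)=-\varphi''(t)$. Thus, for $x,y\ge0$ with $x+y\le1$,

$$\varphi(x+y)-\varphi(x)-\varphi(y)=\frac12\int_0^x\!\!\int_0^y\big[\varphi''(u+v)+\varphi''(x+y-u-v)\big]\,dv\,du\ge0. \tag{10}$$

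This quantity equals $(2+o(1))xy$, uniformly for $x,y\le N^{-1/3}$.

By (9),

$$M(z)=a_1-\frac{a_1}Nz(V)+a_2\Psi(z)+O(N^{-9}), \tag{11}$$

where, with $\omega$ ranging over words,

$$\Psi(z)=\sum_\omega\varphi(z_\omega)-\frac1N\sum_{v\in V}\varphi(z_v)+\sum_c\sum_{U\in\mathcal P_{I_c}}\Big[\varphi(z(U))-\sum_{\omega\in U}\varphi(z_\omega)\Big].$$

By (10), replacing $U$ by $U\cap V$ does not increase a bracket. Each such intersection is empty, a single vertex, or an edge of color $c$. Therefore

$$\Psi(z)\ge\Big(1-\frac1N\Big)\sum_{v\in V}\varphi(z_v)+\sum_{uv\in E}\big[\varphi(z_u+z_v)-\varphi(z_u)-\varphi(z_v)\big], \tag{12}$$

with equality when $z$ is supported on $V$.

The Motzkin–Straus theorem states that, for $z\ge0$,

$$\sum_{v\in V}z_v^2+2\sum_{uv\in E}z_uz_v\ge z(V)^2/\mathrm{ind}(G).$$

If all $z_v\le N^{-1/3}$, then (12) gives $\Psi(z)\ge(1-o(1))z(V)^2/\mathrm{ind}(G)$. Otherwise it gives $\Psi(z)\ge N^{-2/3}/8$, which implies the same bound.

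Now $z(V)^2\ge1-2(1-z(V))$, and $2a_2/\mathrm{ind}(G)\le a_1/N$ for large $N$. Substitution in (11) proves the lower bound. The uniform distribution on a maximum independent set gives the upper bound. ∎

### F.2 Realizing the problem by a network

**Linearizing the lower layers.** Let $d=QD+1=\Theta(\log N)$ and $B=d^{10}$. Every point $x$ constructed below has $\|x\|_2\le d$. It is presented to the network as $d^5B^{1-m}x$, which has norm at most $r:=d^6B^{1-m}\le1$. We suppress this scaling in the notation.

On these inputs, members of $\mathcal N_j$ are bounded by $B^jr$. Since $|\tanh t-t|\le|t|^3$, replacing all activations of a network $g\in\mathcal N_{m-1}$ by the identity changes its values by at most

$$\sum_{j=1}^{m-2}B^{m-1-j}(B^jr)^3\le mB^{3m-5}r^3=m/d^2\le0.1.$$

Thus each $g\in\mathcal N_{m-1}$ has an associated vector $w$ with

$$|g(x)-\langle w,x\rangle|\le0.1\qquad\text{for all }\|x\|_2\le d. \tag{13}$$

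Conversely, every $w$ with $\|w\|_2\le d^5$ arises in this way, from a network with one neuron per layer.

Since $\tanh$ is odd, the normalized networks $\bar f=f/B$ with $f\in\mathcal N_m$ are exactly the averages $\mathbb E[\tanh g]$ over finitely supported distributions on $\mathcal N_{m-1}$.

**The examples.** Index the standard basis by $e_0$ and $e_{l,a}$, where $l\in[D]$ and $a\in[Q]$. Put $\zeta=1/(10d)$. For each box, define

$$x_A=\sum_l\sum_{a\in A_l}e_{l,a}-(D-\tfrac12)e_0.$$

Let $\mathcal U$ consist of the following points, for all $l$ and $a$:

$$e_{l,a}+\zeta e_0,\qquad(1+\zeta)e_0-e_{l,a},\qquad\sum_{a'}e_{l,a'}-\tfrac12e_0,\qquad\tfrac32e_0-\sum_{a'}e_{l,a'}.$$

Also put $u_0=e_0/d^2$, $u_{l,a}=e_{l,a}-\zeta e_0$ and $u'_{l,a}=e_{l,a}-(1-\zeta)e_0$. Define a penalty $P$ and an objective $\Phi$ by

$$\begin{aligned}
P(\bar f)={}&100d\,[H(1)-H(\bar f(u_0))]+\sum_{u\in\mathcal U}[H(1)-H(\bar f(u))]\\
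&+\sum_{l,a}[H(\bar f(u_{l,a}))-H(\bar f(u'_{l,a}))],\\
\Phi(\bar f)={}&\sum_A\nu(A)\,[H(\bar f(x_A))+H(1)]+8Z\,P(\bar f).
\end{aligned}$$

**Lemma 5.** *We have $\min_{f\in\mathcal N_m}\Phi(\bar f)=\min_zM(z)+O(N^{-9})$.*

*Proof.* Fix $\bar f=\mathbb E[\tanh g]$. Call $g$ *good* if its associated vector satisfies three conditions:

- $w_0\ge d^2$;
- $\langle w,u\rangle\ge0$ for all $u\in\mathcal U$;
- no ratio $w_{l,a}/w_0$ lies in $(\zeta,1-\zeta)$.

For a good $g$, every ratio is within $\zeta$ of $0$ or $1$. For each $l$ the ratios sum to a number in $[1/2,3/2]$, so exactly one of them is near $1$. These positions define a word $\omega$. The ratio $\langle w,x_A\rangle/w_0$ is within $0.1$ of $|\{l:\omega_l\in A_l\}|-D+1/2$. By (13) and $d^2=\Theta(\log^2N)$,

$$\tanh g(x_A)=2\cdot\mathbb 1[\omega\in A]-1+O(N^{-10}). \tag{14}$$

Next we show that the penalty pays for the neurons that are not good. By the mean value theorem, each bracket in $P$ equals the difference of its two arguments times a coefficient in $[1/2,1]$. These coefficients depend only on $\bar f$. Freezing them, we may write $P(\bar f)=\mathbb E[p(g)]$, where $p(g)$ is the resulting affine expression evaluated at $\tanh g$.

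If $w_0<d^2$, then $g(u_0)\le1.1$, so the first term of $p(g)$ is at least $5d$. The second sum is nonnegative and the last sum is at least $-2d$. Hence $p(g)\ge3d$.

If $w_0\ge d^2$, then $g(u_{l,a})-g(u'_{l,a})\ge d^2/2$, so every term of $p(g)$ is nonnegative. Such a $g$ can fail to be good in two ways.

- Some $u\in\mathcal U$ has $\langle w,u\rangle<0$. Its term is then at least $(1-\tanh0.1)/2\ge1/4$.
- Some ratio lies in $(\zeta,1-\zeta)$. Then $g(u_{l,a})\ge-0.1$ and $g(u'_{l,a})\le0.1$. Since these values differ by at least $d^2/2$, their term is at least $(0.9-o(1))/2\ge1/4$.

Consequently $P(\bar f)\ge\beta/4$, where $\beta$ is the probability that $g$ is not good. Assign an arbitrary word to each such $g$, and let $z$ be the resulting distribution on words. By (14),

$$|\bar f(x_A)-(2z(A)-1)|\le2\beta+O(N^{-10}).$$

Since $H$ is 1-Lipschitz, the first sum in $\Phi$ is at least $M(z)-2Z\beta-O(N^{-9})$. The penalty contributes at least $2Z\beta$. Hence $\Phi(\bar f)\ge M(z)-O(N^{-9})$.

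For the reverse inequality, fix $z$. Give probability $z_\omega$ to a network associated with

$$w^\omega=d^4\Big(e_0+\sum_le_{l,\omega_l}\Big),\qquad\|w^\omega\|_2\le d^5.$$

This network is good, and its word is $\omega$. The inner products of $w^\omega$ with $u_0$ and with the members of $\mathcal U$ are at least $d^2$. Its inner products with $u_{l,a}$ and $u'_{l,a}$ have the same sign and absolute value at least $d^2$. Therefore $P(\bar f)=O(N^{-10})$, and $\Phi(\bar f)=M(z)+O(N^{-9})$. ∎

### F.3 Completing the reduction

Up to an explicit additive constant, $\Phi(\bar f)$ has the form $\sum_{i=1}^n\nu_iH(\bar f(x_i))$ with nonzero coefficients $\nu_i$. Here

$$n\le2^d+O(d)=\mathrm{poly}(N),\qquad Z':=\sum_i|\nu_i|=O(N^\eta\log N).$$

Choose the weights, labels and loss as

$$\alpha_i=|\nu_i|/Z',\qquad y_i=-\mathrm{sign}(\nu_i),\qquad h(t)=\frac1{1+e^{-2\lambda t/B}}=\frac12+\frac\lambda2H(t/B).$$

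Then $\ell(f)$ equals $\lambda\Phi(\bar f)/(2Z')$ plus an explicit constant. The instance can be written down to any inverse-polynomial precision in polynomial time.

By Lemmas 4 and 5, the optimal risks in the two cases of Fact 1 lie on opposite sides of a computable interval of length

$$\Omega\big(\lambda^3/(NZ')\big)=\Omega\big(N^{-1-4\eta}/\log N\big).$$

Run the supposed algorithm with $\epsilon=N^{-1-5\eta}$, and evaluate the risk of its output. This decides satisfiability with bounded error in time

$$\mathrm{poly}(N)\cdot\exp\big(N^{\theta(1+5\eta)}\,\mathrm{polylog}\,N\big).$$

Since $\theta(1+5\eta)<1$ and $N\le N_0\,\mathrm{polylog}\,N_0$, this contradicts (SH). ∎
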